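# Hamilton–Jacobi–Bellman equations with fast gradient-dependence and no coercivity

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We study the Cauchy problem for first-order Bellman and Isaacs equations with unbounded controls. The comparison theorem of Rampazzo and Sartori requires a convex Hamiltonian and a running cost which is coercive in the control and grows at least as fast as the dynamics. We remove these three requirements, retaining only their regularity hypotheses and their sublinear growth in the state. If a supersolution $u_2$ lies above a continuous function $m$, we prove that $\min\{u_1,\kappa_m\}\le u_2$ for every subsolution $u_1$, where $\kappa_m$ is the lower limit of a cost functional along controls of diverging norm. For Bellman equations satisfying a nondegeneracy condition, and for $m$ dominated by the cost, this threshold is exact. In that case the (possibly discontinuous) solutions $u$ with $u-m$ bounded below agree at a point if and only if $\kappa_m$ is infinite there. They agree everywhere if and only if there is a $C^1$ strict subsolution $\psi$ with $m-\psi\to+\infty$ at infinity.

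## 1. INTRODUCTION AND PRELIMINARIES

Consider the Cauchy problem

$$(1.1)\qquad \begin{cases}-u_t+\mathcal H(t,x,u_x)=0,&(t,x)\in\,]0,T[\times\mathbb R^n,\\ u(T,x)=g(x),&x\in\mathbb R^n,\end{cases}$$

with

$$\mathcal H(t,x,p)\doteq\sup_{c\in C}\{-\langle p,f(t,x,c)\rangle-\ell(t,x,c)\}.$$

When $C$ is unbounded, the classical estimate $|\mathcal H(t,x,p)-\mathcal H(t,x',p)|\le\omega(|x-x'|(1+|p|))$ usually fails. F. Rampazzo and C. Sartori [19, Theorem 2.3] proved that bounded below sub- and supersolutions can nevertheless be compared. They assume that $f$ and $\ell$, together with their moduli of continuity, grow like $|c|^\alpha$ and $|c|^\beta$, that recession functions exist, and that

$$(1.2)\qquad \alpha\le\beta,\qquad \ell(t,x,c)\ge\ell_0|c|^\beta-\ell_1\quad(\ell_0>0).$$

Their result covers, for instance, $\mathcal H_1=x^2p^2-x^2$. It does not cover the data $f=(x_1c,c^2)$, $\ell=x_1^2+|c|$, for which $\alpha>\beta$ and

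$$\mathcal H_2=\frac{\big((|x_1p_1|-1)^+\big)^2}{4p_2}-x_1^2\quad(p_2>0),\qquad \mathcal H_2=+\infty\quad(p_2<0).$$

Nor does it cover costs whose leading part vanishes or changes sign. The purpose of this paper is to find the exact condition which replaces (1.2).

Coercivity conditions of the type (1.2) occur in M. Bardi and F. Da Lio [3], in F. Da Lio and O. Ley [8], and in M. Motta and C. Sartori [17]. Lower barriers in place of growth conditions were used by H. Ishii [14]. Lower semicontinuous solutions for finite convex Hamiltonians are treated by G. Galbraith [11], and certain nonconvex Hamiltonians by S. Koike and O. Ley [15] and by H. Qiu and J. Yong [18]. G. Barles [4] showed that the value function of an unbounded control problem is the maximal subsolution, and obtained uniqueness for some equations with gradient constraints.

Two lines of work are closest to ours. P. Soravia [21], M. Garavello and P. Soravia [12], and M. Motta [16] proved optimality principles for degenerate Bellman equations. They used them to represent extremal solutions of stationary boundary value problems and to characterize uniqueness for such problems. R. Atar, A. Budhiraja and R. J. Williams [1] considered a stationary singular stochastic control problem in a bounded convex set, with constant jump directions and constant jump costs. They proved that uniqueness is equivalent to the strict feasibility of the gradient constraint. To our knowledge, no necessary and sufficient replacement of (1.2) was known for (1.1) with nonlinear unbounded dynamics.

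Set $\Omega\doteq[0,T]\times\mathbb R^n$, $\Omega_0\doteq[0,T[\times\mathbb R^n$ and $y=(t,x)$. We write $B[x;R]$ for a closed ball and $Q_R\doteq[0,T]\times B[0;R]$. The control set $C$ is any nonempty set, and $\rho:C\to[1,+\infty[$ is a given *weight*. The following two hypotheses are in force throughout the paper.

**(B₁)** For every compact $Q\subset\Omega$ there are a constant $L$ and a modulus $\omega$ such that, for $y_1,y_2\in Q$ and $c\in C$,

$$|f(y_1,c)-f(y_2,c)|\le\rho(c)\big(L|x_1-x_2|+\omega(|t_1-t_2|)\big),$$
$$|\ell(y_1,c)-\ell(y_2,c)|\le\rho(c)\,\omega(|y_1-y_2|).$$

**(B₂)** There is $M$ such that $|f(y,c)|\le M\rho(c)(1+|x|)$ on $\Omega\times C$. Moreover, $\ell/\rho$ is bounded on $Q\times C$ for every compact $Q$.

Hypotheses (A₁)–(A₃) of [19], with *arbitrary* exponents $\alpha,\beta$, imply (B₁)–(B₂) for $\rho(c)=1+|c|^\alpha+|c|^\beta+|\ell(0,0,c)|$. We assume no lower bound on $\ell$ and no recession functions. For the necessity statements we also require that the weight not overestimate the data:

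**(N)** $\rho/(1+|f|+|\ell|)$ is bounded on $Q\times C$ for every compact $Q\subset\Omega$.

In the setting of [19], (N) follows from (1.2).

In Section 2 we state the main results and prove the comparison inequality. It holds for $\sup\inf$ and $\inf\sup$ Hamiltonians as well, a case which [19] leaves for future work. Section 3 deals with the underlying control problem and shows that, for Bellman equations, the inequality is exact under (N) and a domination condition on the lower barrier. In Section 4 we characterize comparison by means of strict subsolutions and discuss the three regimes $\alpha>\beta$, $\alpha=\beta$, $\alpha<\beta$. The Appendix contains a smoothing lemma.

Several ideas are borrowed. The reparameterization of time comes from [6] and [19], and the use of viable epigraphs from [10] and [22]. The threshold $\kappa_m$ is an analogue of the Peierls barrier. The link between uniqueness and strict subsolutions is familiar from weak KAM theory [9] and from [1], [5]. Smoothing of dissipation inequalities is studied in [20]. The main step here is Theorem 2.4, which treats a subsolution and a supersolution simultaneously, up to the terminal time, without convexity and without a sign condition on the cost.

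## 2. COMPARISON, EXISTENCE AND NON-UNIQUENESS OF SOLUTIONS

Let $\mathcal A$ be a nonempty family of nonempty subsets of $C$. For $q=(p_0,p)\in\mathbb R^{1+n}$ set

$$H(y,q)\doteq\sup_{A\in\mathcal A}\ \inf_{c\in A}\{-p_0-\langle p,f(y,c)\rangle-\ell(y,c)\}\in[-\infty,+\infty],$$

and consider the equation

$$(\mathrm{HJ})\qquad H(y,Du)=0,\qquad Du=(u_t,u_x).$$

The *Bellman case* (1.1) is the one where $\mathcal A$ consists of all singletons. If $C=C_1\times C_2$, the sets $\{c_1\}\times C_2$ give $\sup_{c_1}\inf_{c_2}$, and the graphs of all maps $C_2\to C_1$ give $\inf_{c_2}\sup_{c_1}$.

We use Ishii's notion of viscosity solution [13]. Upper and lower stars denote semicontinuous envelopes.

**Definition 2.1.** An upper semicontinuous $u:\Omega\to[-\infty,+\infty[$ is a subsolution of (HJ) at $y$ if $H_*(y,D\varphi(y))\le0$ whenever $\varphi\in C^1$ and $u-\varphi$ has a finite local maximum on $\Omega$ at $y$. A lower semicontinuous $u:\Omega\to\,]-\infty,+\infty]$ is a supersolution at $y$ if $H^*(y,D\varphi(y))\ge0$ whenever $u-\varphi$ has a finite local minimum on $\Omega$ at $y$.

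The terminal condition is the mixed one of [19].

**Definition 2.2.** Let $g:\mathbb R^n\to\mathbb R$ be continuous.

- A *subsolution of (HJ)-(BC)* is a subsolution at every point of $\Omega_0$ such that $u(T,\cdot)\le g$.
- A *supersolution of (HJ)-(BC)* is a supersolution at every point of $\Omega_0$ and at every $(T,x)$ where $u(T,x)<g(x)$.
- A *solution* is a map $u:\Omega_0\to\mathbb R$, bounded on bounded sets, whose envelopes $u^*$ and $u_*$ on $\Omega$ are a subsolution and a supersolution of (HJ)-(BC), respectively.

A *control* at $\bar y=(\bar t,\bar x)\in\Omega_0$ is a map $c:[\bar t,\theta]\to C$, with $\bar t\le\theta\le T$, which is constant on the intervals of a finite partition. Let $x(\cdot)$ solve $\dot x=f(t,x,c)$, $x(\bar t)=\bar x$. Given a continuous $m:\Omega\to\mathbb R$, define the *effort* and the cost of $c$ by

$$E(c)\doteq\int_{\bar t}^\theta\rho(c(t))\,dt,\qquad J_m(\bar y,c)\doteq\max_{\bar t\le\tau\le\theta}\Big\{\int_{\bar t}^\tau\ell(t,x(t),c(t))\,dt+m(\tau,x(\tau))\Big\}.$$

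The *coercivity threshold* is

$$(2.1)\qquad\kappa_m(\bar y)\doteq\sup_{S>0}\ \inf\{J_m(\bar y,c):E(c)\ge S\},\qquad\inf\emptyset\doteq+\infty.$$

We extend it to $t=T$ as its lower limit from $\Omega_0$. For $\rho=1+|c|^\gamma$, the equality $\kappa_m(\bar y)=+\infty$ says that the functional $J_m(\bar y,\cdot)$ is coercive in $L^\gamma$. Note that $\kappa_m$ does not depend on $\mathcal A$ or $g$, and that $\kappa_{m-a}=\kappa_m-a$ for constants $a$.

**Theorem 2.1 (Comparison for (HJ)).** *Assume (B₁)–(B₂), and let $\mathcal A$ be arbitrary. Let $u_1$ be a subsolution and $u_2$ a supersolution of (HJ)-(BC), and let $u_2\ge m$ with $m$ continuous. Then*

$$(2.2)\qquad\min\{u_1,\kappa_m\}\le u_2$$

*on $\Omega_0$, and also at every $(T,x)$ such that*

$$(2.3)\qquad u_1(T,x)=\limsup_{\Omega_0\ni y\to(T,x)}u_1(y).$$

*In particular, $u_1\le u_2$ at every point of $\Omega_0$ where $\kappa_m=+\infty$.*

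We call a continuous $m$ *dominated* if, for every $\bar y\in\Omega_0$ and every control,

$$m(\bar y)\le\int_{\bar t}^\theta\ell(t,x(t),c(t))\,dt+m(\theta,x(\theta)).$$

We denote by $\mathcal U_m$ the class of functions $u$ such that $u-m$ is bounded below. If $\ell\ge-\ell_1$, then $m=-\ell_1(T-t)$ is dominated and $\mathcal U_m$ is the class of bounded below functions. The *value function* is

$$V(\bar y)\doteq\inf\Big\{\int_{\bar t}^T\ell(t,x(t),c(t))\,dt+g(x(T))\Big\},$$

the infimum being taken over the controls with $\theta=T$.

**Theorem 2.2 (Extremal solutions).** *In the Bellman case, assume (B₁), (B₂) and (N). Let $m$ be dominated and $m(T,\cdot)\le g$. Then $V$ and $\min\{V,\kappa_m\}$ are solutions of (HJ)-(BC) lying above $m$. Every solution $u\ge m$ satisfies*

$$\min\{V,\kappa_m\}\le u_*\le u^*\le V\quad\text{on }\Omega_0.$$

**Corollary 2.1 (The set of uniqueness).** *In the Bellman case, assume (B₁), (B₂) and (N). Let $m$ be dominated, let $g-m(T,\cdot)$ be bounded below, and fix $\bar y\in\Omega_0$.*

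(i) *If $\kappa_m(\bar y)=+\infty$, every solution in $\mathcal U_m$ is continuous at $\bar y$ and equals $V(\bar y)$ there.*

(ii) *If $\kappa_m(\bar y)<+\infty$, the solutions in $\mathcal U_m$ take arbitrarily large negative values at $\bar y$.*

**Theorem 2.3 (Characterization of comparison).** *Assume (B₁), (B₂) and (N), and let $m$ be dominated. The following are equivalent.*

(a) $\kappa_m\equiv+\infty$.

(b) *In the Bellman case, for every $g$, every subsolution $u_1$ and every supersolution $u_2\in\mathcal U_m$ of (HJ)-(BC) satisfy $u_1\le u_2$ on $\Omega_0$.*

(c) *The same holds for every family $\mathcal A$.*

(d) *In the Bellman case, for one (equivalently, every) $g$ with $g-m(T,\cdot)$ bounded below, (HJ)-(BC) has exactly one solution in $\mathcal U_m$.*

(e) *There are $\psi\in C^1(\Omega)$ and a continuous $\eta:\mathbb R^n\to\,]0,+\infty[$ such that $m-\psi\to+\infty$ as $|x|\to\infty$, uniformly in $t$, and*

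$$(2.4)\qquad\ell(y,c)+\psi_t(y)+\langle\psi_x(y),f(y,c)\rangle\ge\eta(x)\rho(c)\quad\text{on }\Omega\times C.$$

*When these conditions hold, the solution in (d) is $V$, and it extends continuously to $\Omega$.*

Theorem 2.2 and Corollary 2.1 are proved in Section 3, and Theorem 2.3 in Section 4.

**Remark 2.1.** Theorem 2.1 contains Theorem 2.3 of [19]. In that setting take $\rho=1+|c|^\beta$, $g=u_1(T,\cdot)$ and $m$ constant. Then (1.2) gives $J_m\ge\ell_0E(c)-\text{const}$, so $\kappa_m\equiv+\infty$. In [19] the subsolution is continuous at $t=0$ and $t=T$, but is tested only for $t>0$. Continuity at $t=T$ gives (2.3). The inequality at $t=0$ for the equation $(\mathrm{HJ}_e)$ below, which is all the proof uses, follows by adding $\varepsilon/t$ to the test function, because $H_e$ is continuous and nonincreasing in $p_0$.

**Remark 2.2.** The converse statements have three limitations.

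- Condition (N) cannot be omitted. For $f=0$, $\ell=0$, $C=\mathbb R$ and $\rho=1+|c|$, comparison holds although $\kappa_0\equiv0$.
- Non-uniqueness refers to Definition 2.2, and the additional solutions need not be continuous.
- For an individual nonconvex Hamiltonian, $\kappa_m\equiv+\infty$ is only shown to be sufficient, and we prove no existence result. Since (2.1) lets the two players cooperate, it is not suited to games in which the maximizer pays for unbounded controls.

To prove Theorem 2.1 we normalize the data. Set

$$k_c(y)\doteq\frac{(1,f(y,c),\ell(y,c))}{\rho(c)}\in\mathbb R^{n+2},\qquad K(y)\doteq\overline{\mathrm{co}}\,\{k_c(y):c\in C\},$$

$$H_e(y,q)\doteq\sup_{A\in\mathcal A}\ \inf_{c\in A}\ \{-\langle(q,1),k_c(y)\rangle\}.$$

By (B₁)–(B₂), the maps $k_c$ are equibounded and equicontinuous on compact sets. Hence $K$ is continuous, with compact convex values, and $H_e$ is finite and continuous. Moreover, $H_e$ is nonincreasing in $p_0$, and its local modulus of continuity in $(y,p)$ does not depend on $p_0$. Definitions 2.1 and 2.2 apply to the equation

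$$(\mathrm{HJ}_e)\qquad H_e(y,Du)=0.$$

The next proposition adapts Theorem 2.5 of [19].

**Proposition 2.1.** *A subsolution [resp. supersolution] of (HJ) at a point is a subsolution [resp. supersolution] of $(\mathrm{HJ}_e)$ at that point. In the Bellman case, under (N), the converse is also true.*

*Proof.* Let $\varepsilon>0$. Since $\rho\ge1$, the inequality $H<\varepsilon$ implies $H_e\le\varepsilon$, and $H>-\varepsilon$ implies $H_e\ge-\varepsilon$. The first claim follows from the continuity of $H_e$.

In the Bellman case $H_e\le0$ implies $H\le0$. Suppose instead that $H_e(y,q)\ge0$. Then the closure of $\{k_c(y):c\in C\}$ contains a vector $k=(k^y,k^z)\in\mathbb R^{1+n}\times\mathbb R$ with $-\langle(q,1),k\rangle\ge0$, and $k\ne0$ by (N). For $\varepsilon>0$ we have $-\langle(q-\varepsilon k^y,1),k\rangle>0$. This is clear if $k^y\neq0$. If $k^y=0$, the quantity equals $-k^z$, which is nonnegative and nonzero. Thus $H(y,q-\varepsilon k^y)>0$, whence $H^*(y,q)\ge0$. □

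A *space-time trajectory* of length $S\in[0,+\infty]$ from $\bar y$ is a locally Lipschitz map $s\mapsto(y(s),z(s))\in\Omega\times\mathbb R$, defined for finite $s\in[0,S]$, such that

$$(y',z')\in K(y)\ \text{ a.e.},\qquad(y,z)(0)=(\bar y,0).$$

A *ray* is a space-time trajectory of infinite length. By (B₂) and Gronwall's lemma, space-time trajectories starting in a compact set are equibounded and equi-Lipschitz on bounded intervals.

**Theorem 2.4 (Propagation along rays).** *Let $u_1$ and $u_2$ be a subsolution and a supersolution of $(\mathrm{HJ}_e)$-(BC), and let (2.3) hold for every $x$. If $u_2(\bar y)<u_1(\bar y)$ at some $\bar y\in\Omega$, there is a ray from $\bar y$ such that, for all $s\ge0$,*

$$z(s)+u_2(y(s))\le u_2(\bar y),\qquad z(s)+u_1(y(s))\ge u_1(\bar y).$$

We first examine the traces of $u_1$ and $u_2$ at $t=T$.

**Lemma 2.1.** *Let $u_1,u_2$ be as in Theorem 2.4 and let $\phi\in C^1(\mathbb R^n)$.*

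(i) *If $u_1(T,\cdot)-\phi$ has a finite local maximum at $\hat x$, then $\inf_{p_0}H_e(T,\hat x,p_0,D\phi(\hat x))\le0$.*

(ii) *If $u_2(T,\cdot)-\phi$ has a local minimum at $\hat x$ and $u_2(T,\hat x)<g(\hat x)$, then $H_e(T,\hat x,p_0,D\phi(\hat x))\ge0$ for every $p_0$.*

*Proof.* We may assume that the extremum is strict on a closed ball $B$ centered at $\hat x$.

(i) By (2.3) there are points $(T-d_j,\tilde x_j)\to(T,\hat x)$, with $d_j>0$, along which $u_1\to u_1(T,\hat x)$. Let $y_j$ maximize

$$u_1(t,x)-\phi(x)-\frac{T-t}{\sqrt{d_j}}-\frac{d_j^2}{T-t}$$

on $[0,T[\times B$. The maximum is at least $u_1(T,\hat x)-\phi(\hat x)-o(1)$. Hence $t_j\to T$ and, by upper semicontinuity and strictness, $x_j\to\hat x$. For large $j$ we obtain $H_e(y_j,p_{0,j},D\phi(x_j))\le0$ with some $p_{0,j}$. The claim follows because the continuity of $H_e$ in $(y,p)$ is uniform in $p_0$.

(ii) Let $y_j$ minimize $u_2(t,x)-\phi(x)+j(T-t)$ on $[0,T]\times B$. Then $y_j\to(T,\hat x)$ and $u_2(y_j)\to u_2(T,\hat x)$. For large $j$ we therefore have $u_2(y_j)<g(x_j)$, so $u_2$ is a supersolution at $y_j$ even if $t_j=T$. For $j\ge p_0$ this gives

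$$H_e(y_j,p_0,D\phi(x_j))\ge H_e(y_j,j,D\phi(x_j))\ge0.$$

Let $j\to\infty$. □

*Proof of Theorem 2.4.* Both $u_1(\bar y)$ and $u_2(\bar y)$ are finite. Set $\delta\doteq u_1(\bar y)-u_2(\bar y)$ and

$$Z\doteq\{(y,r)\in\Omega\times\mathbb R:\ u_2(y)\le r\le u_1(y)-\delta\}.$$

The set $Z$ is closed and contains $(\bar y,u_2(\bar y))$. We claim that, if $\varphi\in C^1(\mathbb R^{n+2})$ has a local minimum on $Z$ at $(\hat y,\hat r)$, then

$$(2.5)\qquad\sup_{c\in C}\big\langle(D_y\varphi,-\varphi_r)(\hat y,\hat r),\,k_c(\hat y)\big\rangle\ge0.$$

*Step 1: penalization.* If $\hat t<T$, let $B$ be a small closed ball of $\Omega$ around $\hat y$, contained in $\Omega_0$. If $\hat t=T$, let $B$ be a small closed ball of $\{T\}\times\mathbb R^n$ around $\hat y$. Let $I$ be a small compact interval centered at $\hat r$. We may assume that the minimum is strict on $Z\cap(B\times I)$.

Let $L$ and $\omega$ be given by (B₁) for $B$. Choose $0<\varepsilon_j'\le\varepsilon_j\to0$ so that

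$$j\,\omega(2\sqrt{\varepsilon_j})\to0,\qquad\omega\big(\sqrt{\varepsilon_j'}\big)/\sqrt{\varepsilon_j}\to0.$$

On $B\times B\times I$ minimize the lower semicontinuous function

$$\Phi_j\doteq\varphi(y_1,r)+\frac{e^{j(r+\delta-u_1(y_1))}}j+\frac{e^{j(u_2(y_2)-r)}}j+\frac{|x_1-x_2|^2}{2\varepsilon_j}+\frac{|t_1-t_2|^2}{2\varepsilon_j'}.$$

Denote a minimum point by $(y_1,y_2,r)$, omitting the index $j$. The minimum is at most $\varphi(\hat y,\hat r)+2/j$, so the last four terms are bounded. Consequently $y_1-y_2\to0$, and both $r+\delta-u_1(y_1)$ and $u_2(y_2)-r$ are at most $O(j^{-1}\log j)$.

By semicontinuity, every cluster point of $(y_1,r)$ lies in $Z$, and there $\varphi\le\varphi(\hat y,\hat r)$. Hence $(y_1,y_2,r)\to(\hat y,\hat y,\hat r)$, and the last four terms of $\Phi_j$ tend to zero. Set

$$\lambda_1\doteq e^{j(r+\delta-u_1(y_1))},\qquad\lambda_2\doteq e^{j(u_2(y_2)-r)}.$$

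For large $j$ we have

$$(2.6)\qquad0<\lambda_1,\lambda_2\le j,\qquad|x_1-x_2|\le\sqrt{\varepsilon_j},\qquad|t_1-t_2|\le\sqrt{\varepsilon_j'}.$$

Minimality in $r$ gives $\lambda_1-\lambda_2=-\varphi_r(y_1,r)$.

*Step 2: viscosity inequalities.* Suppose first that $\hat t<T$, and set

$$\xi\doteq\Big(\frac{t_1-t_2}{\varepsilon_j'},\frac{x_1-x_2}{\varepsilon_j}\Big).$$

Take logarithms in the inequalities which express minimality in $y_1$ and in $y_2$. They show that $u_1$ is touched from above at $y_1$ by a $C^1$ function with gradient $(D_y\varphi+\xi)/\lambda_1$, and that $u_2$ is touched from below at $y_2$ by one with gradient $\xi/\lambda_2$. Thus

$$(2.7)\qquad\lambda_1H_e\Big(y_1,\frac{D_y\varphi+\xi}{\lambda_1}\Big)\le\frac1j,\qquad\lambda_2H_e\Big(y_2,\frac{\xi}{\lambda_2}\Big)\ge0,$$

where the derivatives of $\varphi$ are computed at $(y_1,r)$.

If $\hat t=T$, the same argument provides test functions for $u_1(T,\cdot)$ and $u_2(T,\cdot)$, with the same space gradients. Since $\hat r\le u_1(\hat y)-\delta\le g(\hat x)-\delta$, we have $u_2(y_2)<g(x_2)$ for large $j$. By Lemma 2.1(i) we can choose the time component of $\xi$ so that the first inequality in (2.7) holds. By Lemma 2.1(ii) the second holds for that same choice.

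*Step 3: proof of (2.5).* A difference of two $\sup\inf$ expressions is at most the supremum of the differences. Hence (2.7) yields

$$-\frac1j\le\sup_{c\in C}\Big\{\big\langle(D_y\varphi,-\varphi_r),k_c(y_1)\big\rangle+\big\langle(\xi,\lambda_2),k_c(y_1)-k_c(y_2)\big\rangle\Big\}.$$

The time component of $k_c(y_1)-k_c(y_2)$ is zero. By (B₁) and (2.6), the last scalar product is therefore at most

$$L\frac{|x_1-x_2|^2}{\varepsilon_j}+\frac{\omega\big(\sqrt{\varepsilon_j'}\big)}{\sqrt{\varepsilon_j}}+j\,\omega(2\sqrt{\varepsilon_j}),$$

which tends to zero. This proves (2.5).

*Step 4: viability.* We use the viability theorem in the following form [7, Chapter 4, §2]. Let $Z$ be closed, and let $F$ be continuous with nonempty compact convex values. Suppose that $\min_{v\in F(\zeta)}\langle\nu,v\rangle\le0$ whenever $\zeta$ is a nearest point of $Z$ to $\zeta+\nu$. Then from every point of $Z$ there starts a local solution of $\zeta'\in F(\zeta)$ which stays in $Z$.

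Take $F(y,r)\doteq\{(k^y,-k^z):k\in K(y)\}$. The hypothesis follows from (2.5) with $\varphi=|\cdot-\zeta-\nu|^2$. Solutions are bounded and Lipschitz on bounded intervals and $Z$ is closed, so a maximal solution in $Z$ is defined on $[0,+\infty[$. Start it at $(\bar y,u_2(\bar y))$ and put $z(s)\doteq u_2(\bar y)-r(s)$. This is the required ray. □

*Proof of Theorem 2.1.* By Proposition 2.1 it suffices to treat $(\mathrm{HJ}_e)$. Replace $u_1(T,\cdot)$ by the right-hand side of (2.3); the new function is still a subsolution of the problem. If $u_2(\bar y)<u_1(\bar y)$, Theorem 2.4 gives a ray from $\bar y$ along which $z(s)+m(y(s))\le u_2(\bar y)$. By Proposition 3.3 below, $\kappa_m(\bar y)\le u_2(\bar y)$. □

## 3. UNBOUNDED CONTROL SYSTEMS AND REPARAMETERIZATION BY THE EFFORT

Given a control $c$ at $\bar y$, use $s=\int_{\bar t}^t\rho(c(\tau))\,d\tau$ as a new parameter and let $z$ be the accumulated cost. Then $(y',z')=k_c(y)$, so we obtain a space-time trajectory of length $E(c)$. We call such trajectories *ordinary*. Conversely, every solution of $(y',z')=k_{c(s)}(y)$ with $c(\cdot)$ piecewise constant, starting in $\Omega_0\times\{0\}$ and satisfying $t\le T$, is ordinary.

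**Proposition 3.1 (Compactness).** *Consider a sequence of space-time trajectories whose initial points converge and whose lengths tend to $S\in[0,+\infty]$. A subsequence converges, locally uniformly on $[0,S[$, to a space-time trajectory of length $S$. If $S<+\infty$, the endpoints converge as well.*

*Proof.* Apply Ascoli's theorem, a diagonal argument, and the closure theorem for inclusions with continuous, compact convex valued right-hand side [2, Chapter 1, §4]. □

**Proposition 3.2 (Density).** *Let $(y,z)$ be a space-time trajectory of finite length $S$, and let $\varepsilon>0$. From every $\tilde y\in\Omega_0$ sufficiently close to $y(0)$ there starts an ordinary trajectory, of length $\tilde S\in[S-\varepsilon,S]$, whose distance from $(y,z)$ on $[0,\tilde S]$ is at most $\varepsilon$.*

*Proof.* We first ignore the constraint $t\le T$, freezing the data for $t>T$. Divide $[0,S]$ into intervals of length at most $h$, with left endpoints $s_i$. On each interval the mean of $(y',z')$ is at distance $o(1)$ from a finite convex combination of vectors $k_c(y(s_i))$, uniformly as $h\to0$. Use the corresponding controls on subintervals proportional to the coefficients. This gives a piecewise constant $c_h$ such that

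$$e_h\doteq\sup_{s\le S}\Big|\int_0^sk_{c_h(\sigma)}(y(\sigma))\,d\sigma-\big(y(s)-y(0),z(s)\big)\Big|\to0.$$

Let $(y_h,z_h)$ solve $(y_h',z_h')=k_{c_h}(y_h)$ with initial value $(\tilde y,0)$. The time component of $k_c$ does not depend on $y$, so

$$(3.1)\qquad|t_h(s)-\tilde t-(t(s)-t(0))|\le e_h.$$

By (B₁) and Gronwall's lemma,

$$\sup|x_h-x|\le e^{LS}\big(|\tilde x-x(0)|+e_h+S\,\omega(|\tilde t-t(0)|+e_h)\big).$$

Then (B₁) shows that $\sup|z_h-z|$ is small too. Thus $(y_h,z_h)$ is as close to $(y,z)$ as we wish, provided $|\tilde y-y(0)|$ and $h$ are small.

It remains to enforce $t\le T$. If $t(S)<T$, this follows from closeness. If $t(0)=T$, then $t(\cdot)$ is constant, and (3.1) gives $t_h(S)\le\tilde t+e_h<T$ for small $h$.

In the remaining case let $s_1>0$ be the first value at which $t=T$, and fix a small $\sigma>0$. Approximate the arc on $[0,s_1-\sigma]$ as in the first case. We arrive at a point of $\Omega_0$ which is as close to $y(s_1)$ as we wish. From that point approximate the arc on $[s_1,S]$ as in the second case. The concatenation has length $S-\sigma$ and, since $(y,z)$ is Lipschitz, it has the required property. □

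**Proposition 3.3.** *For every continuous $m$ and every $\bar y\in\Omega$,*

$$\kappa_m(\bar y)=\inf_{\text{rays from }\bar y}\ \sup_{s\ge0}\{z(s)+m(y(s))\}.$$

*The infimum is attained when finite, and $\kappa_m$ is lower semicontinuous.*

*Proof.* Call the right-hand side $W(\bar y)$. Then $W\ge m$. By Proposition 3.1, $W$ is lower semicontinuous and is attained when finite.

Let $\bar y\in\Omega_0$. If $\kappa_m(\bar y)<+\infty$, apply Proposition 3.1 to controls with $E\to\infty$ and $J_m\to\kappa_m(\bar y)$. This gives $W(\bar y)\le\kappa_m(\bar y)$. The opposite inequality follows by applying Proposition 3.2, with $\tilde y=\bar y$, to long initial arcs of a ray.

At $(T,x)$, lower semicontinuity gives $W\le\kappa_m$. For the converse, fix $c_0\in C$. Let $y_h$ be the point at time $T-h$ from which the constant control $c_0$ leads to $(T,x)$. Concatenation gives $W(y_h)\le W(T,x)+o(1)$ as $h\to0$. □

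*Proof of Theorem 2.2.* Set $U\doteq\min\{V,\kappa_m\}$. Since $m$ is dominated and $m(T,\cdot)\le g$, we have $m\le U\le V$. Also, $V$ is at most the total cost of a fixed constant control, which is continuous on $\Omega$ and equals $g$ at $t=T$. So $U$ and $V$ are bounded on bounded sets, and $U^*\le V^*\le g$ at $t=T$.

*Subsolutions.* Because $m$ is dominated, the maximum defining $J_m$ is attained at $\tau=\theta$. By concatenation of controls, $w=V$ and $w=\kappa_m$, and hence $w=U$, satisfy

$$w(\bar y)\le\int_{\bar t}^{\bar t+h}\ell(t,x(t),c)\,dt+w(\bar t+h,x(\bar t+h))$$

for every constant control $c$ and $\bar t+h<T$. By continuous dependence on $\bar y$, this inequality passes to $V^*$ and $U^*$. Insert a test function, divide by $h$ and let $h\to0$. We obtain $-\varphi_t-\langle\varphi_x,f\rangle-\ell\le0$ for every $c$, that is, $H\le0$.

*$V_*$ is a supersolution.* Let $V_*-\varphi$ have a strict local minimum, equal to $0$, at $\bar y$, where either $\bar t<T$ or $V_*(\bar y)<g(\bar x)$. Suppose that $H^*(\bar y,D\varphi(\bar y))<0$. Then there are a closed ball $B$ centered at $\bar y$ and $\gamma>0$ such that

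- $\varphi_t+\langle\varphi_x,f\rangle+\ell\ge0$ on $(B\cap\Omega)\times C$;
- $V_*\ge\varphi+\gamma$ on $\partial B\cap\Omega$;
- $g\ge\varphi+\gamma$ on the possibly empty set $B\cap\{t=T\}$.

Follow any control with $\theta=T$ from a point $y\in\Omega_0$ interior to $B$, until the trajectory reaches $\partial B$ or $t=T$. The three properties show that its total cost is at least $\varphi(y)+\gamma$. Thus $V\ge\varphi+\gamma$ near $\bar y$, contradicting $V_*(\bar y)=\varphi(\bar y)$.

*$U_*$ is a supersolution.* Let $\kappa_m-\varphi$ have a finite local minimum at $\bar y\in\Omega$, and let $(y,z)$ be an optimal ray in Proposition 3.3. Its tails are rays, so $z(s)+\kappa_m(y(s))\le\kappa_m(\bar y)$. Hence

$$z(s)+\varphi(y(s))-\varphi(\bar y)\le0\quad\text{for small }s.$$

A cluster point $k$ of $(y(s)-\bar y,z(s))/s$ as $s\to0$ belongs to $K(\bar y)$ and satisfies $\langle(D\varphi(\bar y),1),k\rangle\le0$. Therefore $H_e(\bar y,D\varphi(\bar y))\ge0$. By (N) and Proposition 2.1, $\kappa_m$ is a supersolution of (HJ) at every point of $\Omega$. It follows that $U_*=\min\{V_*,\kappa_m\}$ is a supersolution of (HJ)-(BC).

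*Extremality.* Let $u\ge m$ be a solution. Theorem 2.1 with $u_1=V^*$ and $u_2=u_*$ gives $U\le u_*$.

For the upper bound, let $C'\subset C$ be finite and nonempty, and let $V'\ge m$ be the corresponding value function. Then $u^*$ is a subsolution of the problem with control set $C'$. By what we have proved, $V'_*$ is a supersolution of that problem. Its threshold is $+\infty$, because the effort is at most $T\max_{C'}\rho$. Theorem 2.1 gives $u^*\le V'$. Each control takes finitely many values, so $V=\inf_{C'}V'$ and $u^*\le V$. □

*Proof of Corollary 2.1.* For all large $a$, Theorem 2.2 applies to $m-a$. A given solution in $\mathcal U_m$ lies above $m-a$ for large $a$, which yields (i). The solutions $\min\{V,\kappa_m-a\}$ yield (ii). □

**Remark 3.1.** Condition (N) was used only to pass from $(\mathrm{HJ}_e)$ to (HJ) for the supersolution $\kappa_m$. Without (N), the function $V$ still solves (HJ)-(BC) and Corollary 2.1(i) remains true. All of Theorem 2.2 and Corollary 2.1 then holds for $(\mathrm{HJ}_e)$.

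## 4. STRICT SUBSOLUTIONS AND EXAMPLES

Inequality (2.4) says that the cost becomes pointwise coercive, locally in $x$, after the total derivative of $\psi$ is added to it. The next theorem shows that coercivity of the functional always arises in this way.

**Theorem 4.1.** *Assume (B₁)–(B₂). For every continuous $m$, condition (e) of Theorem 2.3 implies $\kappa_m\equiv+\infty$. If $m$ is dominated, the converse holds.*

*Proof.* Assume (e), and let $J_m(\bar y,c)\le a$. Integrating (2.4), we get, for $\bar t\le\tau\le\theta$,

$$\int_{\bar t}^\tau\eta(x(t))\rho(c(t))\,dt+(m-\psi)(\tau,x(\tau))\le a-\psi(\bar y).$$

So the trajectory stays in a compact set depending only on $a$ and $\bar y$. There $\eta$ has a positive minimum, and hence $E(c)$ is bounded. This proves $\kappa_m(\bar y)=+\infty$.

Conversely, let $m$ be dominated and $\kappa_m\equiv+\infty$. Define the *excess* of a space-time trajectory by

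$$e(s)\doteq z(s)+m(y(s))-m(y(0)).$$

It is nonnegative for ordinary trajectories, and hence for all of them by Proposition 3.2. Applying this to subarcs, we see that $e$ is nondecreasing.

*Step 1: choice of $\eta$.* For each integer $j\ge1$ there is $S_j\ge1$ such that every space-time trajectory from $Q_j$ of length $S_j$ has $e(S_j)\ge j$. Otherwise Proposition 3.1 would give a ray with bounded excess, contrary to Proposition 3.3. We take the sequence $S_j$ increasing.

Consider any space-time trajectory of finite length $S$. Cover $\{s:y(s)\in Q_j\}$ by successive intervals of length $S_j$ which start at points of this set and have disjoint interiors. Each of them, except possibly the last, adds at least $1$ to the excess. So the set has measure at most $S_j(e(S)+1)$. Therefore the positive continuous function

$$\eta(x)\doteq\sum_{j\ge1}\frac{(1-|x|/j)^+}{2^{j+3}S_j}$$

satisfies

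$$(4.1)\qquad\int_0^S2\eta(x(s))\,ds\le\frac{e(S)+1}4.$$

*Step 2: a penalty at infinity.* Choose $r_j$ strictly increasing to $+\infty$ so that trajectories from $Q_j$ stay in $Q_{r_j}$ for $s\le S_j$. Let $\pi\ge0$ be continuous and nondecreasing, with $\pi(r_j)\le j/4$ and $\pi(r)\to+\infty$ as $r\to+\infty$.

Take a trajectory of length $S$ from $Q_R$, where $R\ge1$ is an integer, and put $j\doteq R+\lfloor e(S)\rfloor$. Then $e(S)<j$, so

$$(4.2)\qquad S<S_j,\qquad\pi(|x(S)|)\le\frac{R+e(S)}4.$$

*Step 3: a continuous strict subsolution.* Let $w(\bar y)$ be the infimum of

$$\mathcal I\doteq z(S)-\int_0^S2\eta(x(s))\,ds+m(y(S))-\pi(|x(S)|)$$

over all space-time trajectories from $\bar y$ of finite length $S\ge0$. Taking $S=0$ gives $w\le m-\pi(|x|)$. For $\bar y\in Q_R$, (4.1) and (4.2) give

$$\mathcal I\ge m(\bar y)+\frac{e(S)}2-\frac{R+1}4.$$

Thus $w$ is finite. Only trajectories with $\mathcal I\le m(\bar y)$ matter, and for these $e(S)\le R$ and $S<S_{2R}$. By Proposition 3.1, $w$ is lower semicontinuous. By Proposition 3.2, $\limsup_{\Omega_0\ni y\to\bar y}w(y)\le w(\bar y)$. Hence $w(\bar y)=\lim_{\Omega_0\ni y\to\bar y}w(y)$ for every $\bar y\in\Omega$, which implies that $w$ is continuous on $\Omega$.

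By concatenation, $w$ is dominated with respect to the cost $\tilde\ell\doteq\ell-2\eta\rho$, which satisfies (B₁)–(B₂). Lemma 5.1 provides $\psi\in C^1(\Omega)$ with $|\psi-w|\le1$ and $\psi_t+\langle\psi_x,f\rangle+\tilde\ell\ge-\eta\rho$. This is (2.4), and $m-\psi\ge\pi(|x|)-1$. □

*Proof of Theorem 2.3.* Theorem 2.1, applied to $m-a$, gives (a)⇒(c), and (c)⇒(b) is trivial. Under (b), two solutions $u,v\in\mathcal U_m$ satisfy $u^*\le v_*$ and $v^*\le u_*$, while $V\in\mathcal U_m$ is a solution by Theorem 2.2. So (d) holds for every admissible $g$. If (d) holds for one $g$, Corollary 2.1(ii) gives (a). The equivalence (a)⇔(e) is Theorem 4.1. Finally, $V^*$ satisfies (2.3), so under (a) Theorem 2.1 gives $V^*\le V_*$ on all of $\Omega$. □

We now turn to the case $\alpha>\beta$, which is excluded in [19].

**Corollary 4.1.** *Let $C\subseteq\mathbb R^d$ be unbounded and $0\le\beta<\alpha$. Assume (B₁), (B₂) and (N) with $\rho=1+|c|^\alpha$. Assume also that $\ell\ge-\ell_1$ for some $\ell_1\ge0$, and that $\ell/(1+|c|^\beta)$ is bounded on $Q\times C$ for every compact $Q$. Let $g$ be continuous and bounded below.*

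(i) *In the Bellman case, (HJ)-(BC) has infinitely many bounded below solutions, and they disagree at every point of $\Omega_0$.*

(ii) *Suppose that $\langle D\chi(x),f(y,c)\rangle\ge a|c|^\alpha-b$ on $\Omega\times C$ for some $\chi\in C^1(\mathbb R^n)$, $a>0$ and $b\ge0$. Let $\mathcal V$ be the class of bounded below functions which tend to $+\infty$ as $\chi(x)\to+\infty$, uniformly in $t$. Then, for every $\mathcal A$, each subsolution lies below each supersolution in $\mathcal V$, on $\Omega_0$. In the Bellman case, if $g\in\mathcal V$, then $V$ is continuous and is the only solution in $\mathcal V$.*

*Proof.* (i) Take $m=-\ell_1(T-t)$. Fix $\bar y$ and $S$, and use constant controls $c_j$, with $|c_j|\to\infty$, for the time $S/\rho(c_j)$. The effort is $S$, the trajectories stay in a fixed compact set, and the running cost is $O(|c_j|^{\beta-\alpha})$. Hence $\kappa_m(\bar y)\le m(\bar y)$, and Corollary 2.1(ii) applies.

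(ii) Each function in $\mathcal V$ lies above $h(\chi(x))$ for some continuous, nondecreasing, bounded below $h$ with $h(+\infty)=+\infty$. It therefore lies above

$$m\doteq h\big(\chi(x)-b(T-t)\big)-\ell_1(T-t)\in\mathcal V.$$

This function is dominated, and

$$J_m(\bar y,c)\ge h\Big(\chi(\bar x)-bT+a\int_{\bar t}^\theta|c|^\alpha\,dt\Big)-\ell_1T.$$

So $\kappa_m\equiv+\infty$. Theorem 2.1 gives the comparison. Theorem 2.2, with $h$ chosen for $g$, shows that $V$ is a solution in $\mathcal V$. Uniqueness and continuity follow by comparison. □

For the Hamiltonian $\mathcal H_2$ of the Introduction, Corollary 4.1 applies with $\chi=x_2$. Uniqueness fails among bounded below solutions. It is restored, for data $g\in\mathcal V$, by any divergence of the solution as $x_2\to+\infty$, however slow.

**Example 4.1 ($\alpha=\beta$, with a cost that changes sign).** Let $n=2$, $C=[0,+\infty[$, $\rho=1+c$, and

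$$f=c\,(-x_2,x_1),\qquad\ell=a(x)\,c.$$

Here $a$ is bounded and continuous, $a(0)>0$, and the mean of $a$ on every circle centered at the origin is nonnegative. Hypotheses (B₁), (B₂) and (N) hold, although $\ell$ may be unbounded below.

Let $R_\sigma$ be the rotation by the angle $\sigma$. A control with $\int c\,dt=\phi$ has running cost $\int_0^\phi a(R_\sigma\bar x)\,d\sigma$. The function

$$m(x)\doteq\inf_{\phi\ge0}\int_0^\phi a(R_\sigma x)\,d\sigma=\min_{0\le\phi\le2\pi}\int_0^\phi a(R_\sigma x)\,d\sigma$$

is bounded, continuous and dominated. Moreover, $\kappa_m(t,x)=+\infty$ exactly when $\int_0^{2\pi}a(R_\sigma x)\,d\sigma>0$. By Corollary 2.1, for $g$ bounded below, the bounded below solutions agree precisely on the circles where $a$ has positive mean.

**Example 4.2 ($\alpha<\beta$).** The Hamiltonian $\mathcal H_1$ corresponds to $f=xc$, $\ell=x^2+c^2/4$ and $\rho=1+c^2$, so that $\ell\ge|f|$. If $m+|x|\to+\infty$ as $|x|\to\infty$, uniformly in $t$, then a bound on $J_m$ bounds first the trajectory and then $\int c^2\,dt$. Hence comparison holds for all supersolutions with $u_2+|x|\to+\infty$ uniformly in $t$.

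This growth condition cannot be relaxed to a lower bound on $u_2+|x|$. Indeed, $m=-|x|$ is dominated. From $\bar x\ne0$, first move to a point where $|x|$ is large and then use the feedback $c=2|x|$. The trajectory blows up before time $T$ with infinite effort, while $z+m$ stays constant during the feedback phase. This produces a ray, so $\kappa_m(\bar y)<+\infty$ by Proposition 3.3. For $g+|x|$ bounded below, Corollary 2.1 shows that uniqueness fails in $\mathcal U_m$ at every point with $x\ne0$.

## 5. APPENDIX

**Smoothing of dominated functions.**

**Lemma 5.1.** *Let $f$ and $\tilde\ell$ satisfy (B₁)–(B₂). Let $w\in C(\Omega)$ be dominated with respect to $\tilde\ell$, and let $\eta:\mathbb R^n\to\,]0,+\infty[$ be continuous. Then there is $\psi\in C^1(\Omega)$ such that $|\psi-w|\le1$ and*

$$\psi_t+\langle\psi_x,f\rangle+\tilde\ell\ge-\eta\rho\quad\text{on }\Omega\times C.$$

*Proof.* We first show that, for every $R$ and $\gamma>0$, there is $\psi\in C^1(\Omega)$ with

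$$(5.1)\qquad|\psi-w|\le\gamma,\qquad\psi_t+\langle\psi_x,f\rangle+\tilde\ell\ge-\gamma\rho\quad\text{on }Q_R\times C.$$

Let $w^\delta$ be the convolution of $w$, in $x$, with a standard mollifier $\mu_\delta$ supported in $B[0;\delta]$, where $\delta<1$. Both $w^\delta$ and $w^\delta_x$ are continuous on $\Omega$. Fix $c\in C$ and $(t,x)\in Q_R$ with $t<T$, and let $X_h$ be the flow of $f(\cdot,\cdot,c)$ from time $t$ to time $t+h$.

For small $h$, the map $X_h-\mathrm{id}$ has Lipschitz constant at most $2L\rho(c)h$ on $B[x;2]$, with $L$ depending only on $R$. Consider the two probability densities

$$x'\mapsto\mu_\delta(x'-x),\qquad x'\mapsto\mu_\delta\big(X_h(x')-X_h(x)\big)\det DX_h(x').$$

For small $h$ they are supported in $B[x;2\delta]$, and their $L^1$ distance is at most $C_1\rho(c)h$, with $C_1$ independent of $\delta$ and $c$. The integral of $w(t+h,X_h(x'))$ against the second density is $w^\delta(t+h,X_h(x))$. Its integral against the first differs from this by at most $C_1\rho(c)h\,\omega_w(3\delta)$, where $\omega_w$ is a modulus of continuity of $w$ on $Q_{R+4}$.

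Integrate the domination inequality for the initial points $(t,x')$ against the first density. We obtain

$$w^\delta(t,x)\le w^\delta(t+h,X_h(x))+h\Big(\tilde\ell(t,x,c)+\rho(c)\big(\omega(\delta)+C_1\omega_w(3\delta)\big)\Big)+o(h).$$

Fix $\delta$ so small that $\omega(\delta)+C_1\omega_w(3\delta)\le\gamma/2$ and $|w^\delta-w|\le\gamma/2$ on $Q_R$. Then the lower right Dini derivative of $w^\delta(\cdot,x)$ is at least the continuous function

$$G_c\doteq-\langle w^\delta_x,f\rangle-\tilde\ell-\gamma\rho(c)/2.$$

Consequently $w^\delta(t_2,x)-w^\delta(t_1,x)\ge\int_{t_1}^{t_2}G_c(t,x)\,dt$ for $t_1\le t_2$ and $|x|\le R$.

For $0<\sigma<1$ let $I_t\doteq[(1-\sigma)t,(1-\sigma)t+\sigma T]$. This interval contains $t$ and lies in $[0,T]$. Define

$$\psi(t,x)\doteq\frac1{\sigma T}\int_{I_t}w^\delta(\tau,x)\,d\tau.$$

Then $\psi\in C^1(\Omega)$, and on $Q_R$

$$\psi_t(t,x)\ge\frac{1-\sigma}{\sigma T}\int_{I_t}G_c(\tau,x)\,d\tau.$$

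The functions $G_c/\rho(c)$ are equibounded and equicontinuous on $Q_R$. Also $\psi\to w^\delta$ and $\psi_x\to w^\delta_x$ uniformly on $Q_R$ as $\sigma\to0$. Hence (5.1) holds for small $\sigma$.

Finally, let $(\zeta_i)_{i\ge1}$ be a smooth, locally finite partition of unity on $\mathbb R^n$ with compact supports. Let $\psi_i$ satisfy (5.1), with a constant $\gamma_i\le1$, on a cylinder containing $[0,T]\times\operatorname{supp}\zeta_i$. Set $\psi\doteq\sum_i\zeta_i\psi_i$, so that $|\psi-w|\le1$. Since $\sum_iD\zeta_i=0$,

$$\begin{aligned}\psi_t+\langle\psi_x,f\rangle+\tilde\ell&=\sum_i\zeta_i\big(\psi_{i,t}+\langle\psi_{i,x},f\rangle+\tilde\ell\big)+\sum_i(\psi_i-w)\langle D\zeta_i,f\rangle\\&\ge-\rho\sum_i\gamma_i\big(\zeta_i+M(1+|x|)|D\zeta_i|\big).\end{aligned}$$

It suffices to choose $\gamma_i$ so that the $i$-th term of the last sum is at most $2^{-i}\eta$. □

## REFERENCES

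[1] R. ATAR, A. BUDHIRAJA AND R. J. WILLIAMS, *HJB equations for certain singularly controlled diffusions*, Ann. Appl. Probab. **17** (2007), 1745–1776.

[2] J.-P. AUBIN AND A. CELLINA, *Differential Inclusions*, Springer, Berlin, 1984.

[3] M. BARDI AND F. DA LIO, *On the Bellman equation for some unbounded control problems*, NoDEA **4** (1997), 491–510.

[4] G. BARLES, *An approach of deterministic control problems with unbounded data*, Ann. Inst. H. Poincaré Anal. Non Linéaire **7** (1990), 235–258.

[5] H. BERESTYCKI, I. CAPUZZO DOLCETTA, A. PORRETTA AND L. ROSSI, *Maximum Principle and generalized principal eigenvalue for degenerate elliptic operators*, J. Math. Pures Appl. **103** (2015), 1276–1293.

[6] A. BRESSAN AND F. RAMPAZZO, *On differential systems with vector-valued impulsive controls*, Boll. Un. Mat. Ital. B (7) **2** (1988), 641–656.

[7] F. H. CLARKE, YU. S. LEDYAEV, R. J. STERN AND P. R. WOLENSKI, *Nonsmooth Analysis and Control Theory*, Springer, New York, 1998.

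[8] F. DA LIO AND O. LEY, *Uniqueness results for convex Hamilton–Jacobi equations under $p>1$ growth conditions on data*, arXiv:0810.1435.

[9] A. FATHI AND A. SICONOLFI, *PDE aspects of Aubry–Mather theory for quasiconvex Hamiltonians*, Calc. Var. Partial Differential Equations **22** (2005), 185–228.

[10] H. FRANKOWSKA, *Lower semicontinuous solutions of Hamilton–Jacobi–Bellman equations*, SIAM J. Control Optim. **31** (1993), 257–272.

[11] G. N. GALBRAITH, *Extended Hamilton–Jacobi characterization of value functions in optimal control*, SIAM J. Control Optim. **39** (2000), 281–305.

[12] M. GARAVELLO AND P. SORAVIA, *Optimality principles and uniqueness for Bellman equations of unbounded control problems with discontinuous running cost*, NoDEA **11** (2004), 271–298.

[13] H. ISHII, *A boundary value problem of the Dirichlet type for Hamilton–Jacobi equations*, Ann. Sc. Norm. Sup. Pisa (4) **16** (1989), 105–135.

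[14] H. ISHII, *A comparison result for Hamilton–Jacobi equations without growth condition on solutions from above*, Appl. Anal. **67** (1997), 357–372.

[15] S. KOIKE AND O. LEY, *Comparison principle for unbounded viscosity solutions of degenerate elliptic PDEs with gradient superlinear terms*, arXiv:1010.0105.

[16] M. MOTTA, *Viscosity solutions of HJB equations with unbounded data and characteristic points*, Appl. Math. Optim. **49** (2004), 1–26.

[17] M. MOTTA AND C. SARTORI, *Asymptotic problems in optimal control with a vanishing Lagrangian and unbounded data*, Discrete Contin. Dyn. Syst. **35** (2015), 4527–4552.

[18] H. QIU AND J. YONG, *Hamilton–Jacobi equations and two-person zero-sum differential games with unbounded controls*, ESAIM Control Optim. Calc. Var. **19** (2013), 404–437.

[19] F. RAMPAZZO AND C. SARTORI, *Hamilton–Jacobi–Bellman equations with fast gradient-dependence*, Indiana Univ. Math. J. **49** (2000), 1043–1077.

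[20] L. ROSIER AND E. D. SONTAG, *Remarks regarding the gap between continuous, Lipschitz, and differentiable storage functions for dissipation inequalities appearing in $H_\infty$ control*, Systems Control Lett. **41** (2000), 237–249.

[21] P. SORAVIA, *Optimality principles and representation formulas for viscosity solutions of Hamilton–Jacobi equations. I*, Adv. Differential Equations **4** (1999), 275–296.

[22] A. I. SUBBOTIN, *Generalized Solutions of First-Order PDEs*, Birkhäuser, Boston, 1995.

SUBJECT CLASSIFICATION: 49L25, 35F21, 35B51, 49N25.

KEYWORDS: unbounded controls, noncoercive costs, comparison principle, non-uniqueness, strict subsolutions.
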